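\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\data}{\mathcal{X}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\ve}{\boldsymbol{\epsilon}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{The Capacity of Equilibrium Matching:\\ When the Data Stop Attracting a Noise-Blind Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equilibrium Matching generates samples by following one vector field that is never told the noise level. Sahraee-Ardakan, Delbracio and Milanfar showed that the optimal such field turns each data point into a stable attractor. Their argument is local. It leaves open whether a trajectory started from noise finds these attractors.

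We determine the dataset size up to which it must, for the exact loss minimizer with the linear schedule, run in continuous time. For equally weighted points in $\R^D$ with norms at most $s\sqrt D$ and mutual distances at least $1$, the threshold is $(1+s^{-2})^{D/2}$ on the exponential scale. For normalized data ($s=1$) this is half a bit per dimension. At every smaller exponential rate, and for every such dataset, the sampler converges to a data point with probability $1-e^{-\Omega(D)}$. At every larger rate, some datasets send a constant fraction of all trajectories to a spurious attractor far from the data.

For $e^{hD}$ random points on the sphere of radius $\sqrt D$, with $h>\frac12\log 2$ and a uniform prior on the noise level, we prove that the success probability tends to $(e^{2h}-1)^{-1/2}$. Apart from a vanishing fraction, the other trajectories collapse to one point next to the origin without ever approaching the data.
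\end{abstract}

\section{Introduction}

A diffusion or flow model normally receives the noise level as an input. Autonomous models do without it \cite{sun,kadkhodaie}. Equilibrium Matching (EqM) \cite{wang} also makes the regression target vanish at zero noise, so that sampling amounts to following a fixed field until it comes to rest.

Sahraee-Ardakan, Delbracio and Milanfar \cite{geometry} explain such models through the marginal energy $-\log p(\vu)$, where $p$ is the density of the noisy data averaged over noise levels. Near a data point the posterior of the noise level concentrates at zero, and the gain of the learned field cancels the singularity of this energy. They conclude that the data are stable attractors of EqM, and that blind signal prediction is stable on discrete data. Their concentration lemma places no limit on the number of data points.

These statements concern a trajectory that is already near the data. Sampling starts from Gaussian noise. How far can the local statements be improved to a guarantee about where the sampler ends?

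For data of norm at most $s\sqrt D$, the answer is governed by the rate
\begin{equation}\label{eq:capacity}
h_*(s)=\tfrac12\log\left(1+s^{-2}\right).
\end{equation}
We work with the optimal field for the linear schedule, in continuous time, and proceed in three steps.
\begin{enumerate}
\item \textbf{A Restart Identity:} On finite data, the sampler observed at an independent exponential time has exactly the density $p$. This turns questions about trajectories into questions about training samples.
\item \textbf{Attraction Below Capacity:} Let $h<h_*(s)$. For every set of at most $e^{hD}$ equally weighted points with mutual distances at least $C/\sqrt D$, the sampler converges to a data point with probability $1-e^{-cD}$. For any distribution whose support is covered by $e^{hD}$ balls of radius $r$ centered on it, the sampler comes within $O(r+D^{-1/2})$ of the support with the same probability.
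\item \textbf{Collapse Above Capacity:} Just beyond $h_*(s)$, random points on the sphere create a spurious attractor that takes a constant fraction of the samples. We compute this fraction. When $s\le1$, the formula holds for all $h>h_*(s)$.
\end{enumerate}

\section{Related Work}

\paragraph{Noise-Blind Generation.}
Sun et al.\ \cite{sun} found that most denoising generative models tolerate the removal of noise conditioning. Li et al.\ \cite{li} attribute the failure of blind DDIM to overlap between the noisy distributions at different levels. Kadkhodaie et al.\ \cite{kadkhodaie} prove that a stochastic blind sampler with additive noise is accurate when $D\gtrsim k^3$, up to logarithms, where $k$ is a log-covering number of the support. Their guarantee concerns the output distribution. Ours concerns only attraction to the support, for a different sampler, but it holds for $k$ proportional to $D$ and identifies the constant.

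\paragraph{Autonomous Transport.}
The closest global result is that of Lee et al.\ \cite[Proposition~1]{lee}. Blind Flow Matching with the linear schedule, stopped on hitting the data, samples any finite dataset exactly when $D\ge2$. They also show that the EqM loss can bias the output law. Our divergence equation is the EqM counterpart of theirs. The principle that conditional averaging of a drift preserves occupation measures is older \cite{gyongy}. We know of no earlier global attraction theorem for EqM that is uniform over datasets, and of no earlier threshold for its failure.

\paragraph{Memory Capacity.}
Dense associative memories store exponentially many patterns \cite{demircigil,lucibello} and can have fixed points that average all patterns \cite{ramsauer}. Those capacities concern retrieval from a start near a pattern. Here every data point remains locally stable above capacity, and what fails is retrieval from noise. Our level $t_c$ is the collapse time studied by Biroli et al.\ \cite{biroli} for noise-conditioned diffusion. Our proofs also use equal-mass power diagrams \cite{aurenhammer}, Urysohn's inequality \cite{artstein}, and the truncation argument behind Wyner's soft-covering lemma \cite{wyner}.

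\section{Preliminaries: The Autonomous Sampler}

Let the data law $\mu$ have compact support $\data\subset\{|\vx|\le s\sqrt D\}$. Write $\gamma$ for the standard Gaussian law on $\R^D$ and $\phi$ for its density. A training sample is
\[
\vu=(1-t)\vx+t\ve ,
\]
where $\vx\sim\mu$, $\ve\sim\gamma$ and $t$ are independent. The level $t$ has density $\beta t^{\beta-1}$ on $(0,1)$ for a fixed $\beta>0$. The case $\beta=1$ is the uniform prior used in \cite{geometry}. The law $P$ of $\vu$ has density
\begin{equation}\label{eq:kernel}
p(\vu)=\int k(\vu,\vx)\,\mu(d\vx),\qquad
k(\vu,\vx)=\int_0^1\beta t^{\beta-1-D}\,\phi\Big(\vx+\frac{\vu-\vx}{t}\Big)\,dt .
\end{equation}
Conditional expectations given $\vu$ always refer to this model.

The EqM target is $t(\ve-\vx)=\vu-\vx$. The minimizer of the mean squared error and the resulting sampler are
\begin{equation}\label{eq:flow}
f^*(\vu)=\vu-\E[\vx\mid\vu],\qquad
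\frac{d\vu_\tau}{d\tau}=-f^*(\vu_\tau),\qquad \vu_0\sim\gamma .
\end{equation}
The field is smooth on $\Omega=\R^D\setminus\data$, and a trajectory is stopped if it hits $\data$. Since $|\E[\vx\mid\vu]|\le s\sqrt D$, we have $|\vu_\tau|\le\max(|\vu_0|,s\sqrt D)$. In particular the speed is $O(\sqrt D)$ when $|\vu_0|\le2\sqrt D$.

Equation~\eqref{eq:flow} covers two other samplers. Blind signal prediction with this schedule integrates $d\vu/dt=(\vu-\E[\vx\mid\vu])/t$ from $t=1$ to $t=0$, which is \eqref{eq:flow} with $t=e^{-\tau}$. Training with a uniform prior and the target $t^\beta(\ve-\vx)$ multiplies $f^*$ by a positive function, so it gives the same orbits.

Throughout, $s$, $\beta$ and the rate $h>0$ are fixed, and $D$ is sufficiently large. Positive constants $c,C$ may depend on fixed parameters, but not on $D$ or on the data. We put $m_c=\sqrt{1-e^{-2h}}$.

\section{The Marginal Density as a Constraint on Trajectories}

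The marginal density and the field are linked by
\begin{equation}\label{eq:div}
\nabla\cdot(p f^*)=\beta\,(p-\phi)\qquad\text{on }\Omega .
\end{equation}
This is the stationarity equation of a process that follows \eqref{eq:flow} and restarts from noise at rate $\beta$. For the finite datasets considered below, it implies
\begin{equation}\label{eq:restart}
\vu_\theta\sim P\qquad\text{if $\theta$ is exponential with rate $\beta$ and independent of $\vu_0\sim\gamma$.}
\end{equation}
For any data and any $g\ge0$, it also implies
\begin{equation}\label{eq:budget}
\E\int_0^T g(\vu_\tau)\,d\tau\le\beta^{-1}e^{\beta T}\int g\,dP ,
\end{equation}
where the time integral ends if $\data$ is hit. The proofs are in Appendix~\ref{app:general}.

By \eqref{eq:budget}, a region with training probability $e^{-cD}$ is essentially unvisited for a time of order $D$. During that time, the posterior explains the current state as a data point plus typical Gaussian noise. This requires no concentration of the posterior of $t$.

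\section{The Capacity of the Autonomous Field}

\subsection{Below Capacity: Attraction for All Separated Datasets}

\begin{theorem}\label{thm:below}
Let $h<h_*(s)$. There are constants $c,C,C'$ such that the following hold for all large $D$.
\begin{enumerate}
\item[(a)] Suppose $\data$ is covered by at most $e^{hD}$ closed balls of radius $r\ge0$ with centers in $\data$. With probability at least $1-e^{-cD}$,
\[
\inf_{\tau\le T}\dist(\vu_\tau,\data)\le C\Big(r+\frac{\sqrt D}{T}\Big)\qquad\text{for all }0<T\le cD .
\]
\item[(b)] Suppose $\mu$ is uniform on at most $e^{hD}$ points with mutual distances at least $C'/\sqrt D$. With probability at least $1-e^{-cD}$, the trajectory converges to a data point.
\end{enumerate}
\end{theorem}

The proof (Appendix~\ref{app:below}) constructs a convex Lyapunov function $V$. We divide the unit ball into cells of equal volume, one for each data point, and arrange that the cell of $\vx$ consists of subgradients of $V$ at $\vx$.

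A training sample leaves $\vx$ in the direction $\ve-\vx$. Because the cell is large, the term $\ve$ raises $V$ at a rate of at least about $e^{-h}\sqrt D$. The term $-\vx$ costs at most $s\,m_c\sqrt D$. The first effect wins exactly when $h<h_*(s)$. In that case adding noise increases $V$, so denoising decreases it.

\subsection{Above Capacity: A Spurious Attractor}

If $|\vx|=s\sqrt D$, a sample at level $t$ has norm close to $\rho(t)\sqrt D$, and its cosine with $\vx$ is close to $m(t)$, where
\[
\rho(t)=\sqrt{(1-t)^2s^2+t^2},\qquad m(t)=\frac{(1-t)s}{\rho(t)} .
\]
The function $m$ decreases from $1$ to $0$. The function $\rho$ first decreases and then increases. Define
\begin{equation}\label{eq:levels}
t_*=\frac{s^2}{1+s^2},\qquad t_c=\frac{s}{s+\sqrt{e^{2h}-1}},\qquad t_1=2t_*-t_c .
\end{equation}
Then $\rho$ is smallest at $t_*$, while $m(t_c)=m_c$ and $\rho(t_1)=\rho(t_c)$. The condition $h>h_*(s)$ is equivalent to $t_c<t_*$.

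\begin{theorem}\label{thm:above}
Let $h>h_*(s)$ and assume $t_1<1$. (This is automatic for $s\le1$, and holds for every $s$ when $h$ is close enough to $h_*(s)$.) Let $\mu$ be uniform on $N=\lfloor e^{hD}\rfloor$ independent uniform points of the sphere of radius $s\sqrt D$. There is $c>0$ such that, as $D\to\infty$:
\begin{enumerate}
\item[(a)] With probability tending to one, the flow has an exponentially stable equilibrium $\vu^\dagger$ with $|\vu^\dagger|\le e^{-cD}$.
\item[(b)] Let $A$ be the set of starting points whose trajectory converges to a data point. Let $B$ be the set whose trajectory converges to $\vu^\dagger$ and stays at distance at least $c\sqrt D$ from $\data$ at all times. Then, in probability over the dataset,
\[
\gamma(A)\to(t_c/t_1)^\beta,\qquad \gamma(B)\to1-(t_c/t_1)^\beta .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:above}. Among $N$ random points, the largest cosine with an unrelated vector is about $m_c$. So the source of a sample stands out only when $t<t_c$. The sampler follows the schedule until it reaches the radius $\rho(t_1)\sqrt D$. This is also the radius of samples at level $t_c$, and there some trajectories are captured by individual points. The others enter a ball in which the dataset acts like the whole sphere, and they drift to its center.

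The restart identity gives the proportions without any analysis of the capture itself. Under \eqref{eq:restart}, a mass $t_1^\beta$ has reached this radius. The captured part has the mass $t_c^\beta$ of the training samples with $t<t_c$.

\begin{table}[h]
\centering
\caption{Limiting probability of converging to a data point, for random spherical data with $s=\beta=1$. Above capacity it equals $(e^{2h}-1)^{-1/2}$.}
\begin{tabular}{lcccc}
\toprule
Bits per dimension, $(\log_2N)/D$ & below $1/2$ & $1$ & $2$ & $3$\\
\midrule
Probability & $1$ & $1/\sqrt3$ & $1/\sqrt{15}$ & $1/\sqrt{63}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Threshold}

\begin{corollary}
Let $Q_D(h)$ be the supremum of the probability of not converging to a data point, over equally weighted datasets with at most $e^{hD}$ points, norms at most $s\sqrt D$ and mutual distances at least $1$. For every $s,\beta>0$,
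\[
Q_D(h)\le e^{-cD}\ \text{ for large $D$ if }h<h_*(s),\qquad
\liminf_{D\to\infty}Q_D(h)>0\ \text{ if }h>h_*(s).
\]
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:below}(b). For the second, apply Theorem~\ref{thm:above} at a rate in $(h_*(s),h]$ for which $t_1<1$. The random points have mutual distances at least $c\sqrt D$ with probability tending to one, by \eqref{eq:cap} below.
\end{proof}

The rate \eqref{eq:capacity} equals the Shannon capacity of a Gaussian channel with signal-to-noise ratio $s^{-2}$. This is the ratio of the schedule at $t_*$, where noisy samples are shortest.

\section{Consequences for the Stability Conditions}

The datasets of Theorem~\ref{thm:above} are finite, and each of their points is a local attractor (Lemma~\ref{lem:basin}). So the local picture of \cite{geometry} holds for them. The theorem limits what can be inferred from that picture.
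\begin{itemize}
\item \textbf{Signal Prediction.} The stability argument in \cite[Appendix~F]{geometry} assumes that the state is near a data point as $t\to0$. With the linear schedule and separated, equally weighted data, this assumption is justified below capacity. Above capacity it can fail with probability arbitrarily close to one: take $s=1$ and $h$ large.
\item \textbf{Early Stopping.} Trajectories in $B$ are always at distance of order $\sqrt D$ from the data. No stopping rule recovers them.
\item \textbf{Vanishing Targets.} The threshold is the same for all targets $t^\beta(\ve-\vx)$ with $\beta>0$. At $\beta=0$, which is Flow Matching, the same datasets are sampled exactly if the flow is stopped on arrival \cite{lee}. Within this family, the factor that makes the target vanish at the data also makes the capacity finite.
\end{itemize}

\section{Conclusion}

For separated, equally weighted data of norm at most $s\sqrt D$, local attraction of the optimal EqM field extends to attraction from noise at every rate below $\frac12\log(1+s^{-2})$. Random datasets show that this rate cannot be raised. We have not treated trained networks, discretized samplers or the critical rate itself. Theorem~\ref{thm:below} also makes no claim about how often each data point is produced.

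\begin{thebibliography}{99}
\bibitem{geometry} M.~Sahraee-Ardakan, M.~Delbracio, P.~Milanfar. The geometry of noise: Why diffusion models don't need noise conditioning. arXiv:2602.18428, 2026.
\bibitem{sun} Q.~Sun, Z.~Jiang, H.~Zhao, K.~He. Is noise conditioning necessary for denoising generative models? arXiv:2502.13129, 2025.
\bibitem{kadkhodaie} Z.~Kadkhodaie, A.-A.~Pooladian, S.~Chewi, E.~Simoncelli. Blind denoising diffusion models and the blessings of dimensionality. arXiv:2602.09639, 2026.
\bibitem{wang} R.~Wang, Y.~Du. Equilibrium Matching: Generative modeling with implicit energy-based models. arXiv:2510.02300, 2025.
\bibitem{li} L.~Li et al. Exploring time conditioning in diffusion generative models from disjoint noisy data manifolds. arXiv:2604.25289, 2026.
\bibitem{lee} C.-K.~Lee, F.~Coeurdoux, Y.~Chen, S.~Tang, P.~Potaptchik, Y.~Du, M.~S.~Albergo, E.~Vanden-Eijnden. Beckmann transport models: From autonomous flows to one-step maps. arXiv:2608.01692, 2026.
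\bibitem{gyongy} I.~Gy\"ongy. Mimicking the one-dimensional marginal distributions of processes having an It\^o differential. \emph{Probability Theory and Related Fields} 71, 1986.
\bibitem{demircigil} M.~Demircigil, J.~Heusel, M.~L\"owe, S.~Upgang, F.~Vermet. On a model of associative memory with huge storage capacity. \emph{Journal of Statistical Physics} 168, 2017.
\bibitem{lucibello} C.~Lucibello, M.~M\'ezard. Exponential capacity of dense associative memories. \emph{Physical Review Letters} 132, 2024.
\bibitem{ramsauer} H.~Ramsauer et al. Hopfield networks is all you need. \emph{ICLR}, 2021.
\bibitem{biroli} G.~Biroli, T.~Bonnaire, V.~de~Bortoli, M.~M\'ezard. Dynamical regimes of diffusion models. \emph{Nature Communications} 15, 2024.
\bibitem{aurenhammer} F.~Aurenhammer, F.~Hoffmann, B.~Aronov. Minkowski-type theorems and least-squares clustering. \emph{Algorithmica} 20, 1998.
\bibitem{artstein} S.~Artstein-Avidan, A.~Giannopoulos, V.~Milman. \emph{Asymptotic Geometric Analysis, Part I}. American Mathematical Society, 2015.
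\bibitem{wyner} A.~Wyner. The common information of two dependent random variables. \emph{IEEE Transactions on Information Theory} 21, 1975.
\end{thebibliography}

\appendix
\part*{Appendices}

\section{General Properties of the Flow}\label{app:general}

\begin{lemma}[Restart Identity]\label{lem:restart}
Equation~\eqref{eq:div} holds for every compactly supported $\mu$. Discard trajectories once they hit $\data$.
\begin{enumerate}
\item[(i)] If $\vu_0\sim P$, then $\vu_\tau$ has density at most $e^{\beta\tau}p$.
\item[(ii)] If $\vu_0\sim\gamma$, then $\vu_\theta$ has density at most $p$. If almost no trajectory hits $\data$, then \eqref{eq:restart} holds.
\end{enumerate}
Inequality~\eqref{eq:budget} holds for both initial laws.
\end{lemma}

\begin{proof}
Fix $\vx$ and put $q_t(\vu)=t^{-D}\phi(\vx+(\vu-\vx)/t)$. Differentiation gives $\nabla\cdot((\vu-\vx)q_t)=-t\,\partial_tq_t$. Also $q_1=\phi$, and away from $\vx$ the function $q_t$ and its derivatives vanish faster than any power of $t$ as $t\to0$. Integration by parts gives
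\[
\nabla\cdot\big((\vu-\vx)k\big)=-\int_0^1\beta t^\beta\,\partial_tq_t\,dt=\beta(k-\phi).
\]
Averaging over $\vx$ proves \eqref{eq:div}.

Fix $\vu\in\Omega$. Let $y_\sigma$ solve $\dot y=f^*(y)$ with $y_0=\vu$, and let $j_\sigma=\det(\partial y_\sigma/\partial\vu)$. By Liouville's formula and \eqref{eq:div}, the derivative of $p(y_\sigma)j_\sigma$ is $\beta(p-\phi)(y_\sigma)j_\sigma$. Hence, as long as this backward orbit exists,
\[
p(\vu)=e^{-\beta\tau}p(y_\tau)j_\tau+\int_0^\tau\beta e^{-\beta\sigma}\phi(y_\sigma)j_\sigma\,d\sigma .
\]
The density of $\vu_\tau$ at $\vu$ is $p(y_\tau)j_\tau$ for the start $P$ and $\phi(y_\tau)j_\tau$ for the start $\gamma$. It is zero if the backward orbit ends earlier. Both terms in the display are nonnegative, which proves the bounds in (i) and (ii). If no mass is discarded, the bound in (ii) compares two probability densities, so it is an equality.

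Inequality~\eqref{eq:budget} follows by integrating (i) over $\tau$, or from (ii) and $1\le e^{\beta(T-\tau)}$ on $[0,T]$.
\end{proof}

\begin{lemma}[Local Basins]\label{lem:basin}
Let $\mu$ be uniform on $2\le N\le e^{hD}$ points with mutual distances at least $\Delta>0$. There is a constant $c_0>0$ such that
\[
|f^*(\vu)-(\vu-\vx_i)|\le\tfrac12|\vu-\vx_i|\qquad\text{whenever }0<|\vu-\vx_i|\le c_0\Delta .
\]
A trajectory entering this ball converges to $\vx_i$ without hitting it. In particular, \eqref{eq:restart} holds.
\end{lemma}

\begin{proof}
Write $\vu-\vx=r\mathbf n$ with $|\mathbf n|=1$. Substituting $w=r/t$ in \eqref{eq:kernel} gives
\[
k(\vu,\vx)=\beta r^{\beta-D}\int_r^\infty w^{D-\beta-1}\phi(\vx+w\mathbf n)\,dw .
\]
The integral is at most $C^DD^{D/2}$, because $|\vx+w\mathbf n|^2\ge w^2/2-s^2D$. For $r\le\sqrt D$ it is at least $C^{-D}D^{D/2}$, as one sees by restricting to $w\in[\sqrt D,2\sqrt D]$.

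Put $r_j=|\vu-\vx_j|$. Since $\Delta\le2s\sqrt D$, a small $c_0$ ensures $r_i\le\min(\Delta/2,\sqrt D)$. For $j\ne i$ we then have $r_j\ge\Delta/2$ and $|\vx_j-\vx_i|\le2r_j$. Therefore
\[
|\E[\vx\mid\vu]-\vx_i|\le\sum_{j\ne i}2r_j\frac{k(\vu,\vx_j)}{k(\vu,\vx_i)}
\le2NC^{2D}(2c_0)^{D-\beta-1}r_i\le\frac{r_i}2
\]
for small enough $c_0$. Along the flow, $-\frac32r_i\le\dot r_i\le-\frac12r_i$.
\end{proof}

For $N=1$ we have $f^*(\vu)=\vu-\vx_1$, and every trajectory converges to $\vx_1$.

\section{Attraction Below Capacity}\label{app:below}

Let $\mathbb B$ be the closed unit ball. We use two classical facts \cite{artstein}. \emph{Urysohn's inequality} states that, for compact convex $K\subset\R^D$,
\[
\E\max_{\vg\in K}\vg\cdot\ve\ge(\vol K/\vol\mathbb B)^{1/D}\,\E|\ve| .
\]
\emph{Gaussian concentration} states that $\Pr(H(\ve)\le\E H-a)\le e^{-a^2/2}$ for every $1$-Lipschitz $H$ and $a\ge0$.

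Put $\kappa=e^{-h}-s\,m_c$. Squaring shows that $\kappa>0$ if and only if $h<h_*(s)$.

\begin{lemma}[A Convex Function That Noise Increases]\label{lem:convex}
Let $h<h_*(s)$, and let $\vx_1,\dots,\vx_N$ be distinct points of norm at most $s\sqrt D$, with $N\le e^{hD}$. There is a convex $1$-Lipschitz function $V$ such that, for each $i$, with probability at least $1-e^{-\kappa^2D/9}$ over $\ve$,
\begin{equation}\label{eq:increase}
V\big((1-t)\vx_i+t\ve\big)-V(\vx_i)\ge\tfrac12\kappa t\sqrt D\qquad\text{for all }t\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
For $\alpha\in\R^N$ let $\psi(\vg)=\max_i(\vg\cdot\vx_i-\alpha_i)$. Let $K_i\subset\mathbb B$ be the compact convex set on which the index $i$ attains the maximum.

We first choose $\alpha$ so that all cells have equal volume, as in \cite{aurenhammer}. Consider
\[
\alpha\mapsto\frac1{\vol\mathbb B}\int_{\mathbb B}\psi(\vg)\,d\vg+\frac1N\sum_i\alpha_i .
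\]
This function is unchanged when a constant is added to every $\alpha_i$. On $\{\min_i\alpha_i=0\}$ it is at least $\max_i\alpha_i/N-s\sqrt D$, so it has a minimizer. Its partial derivatives are $1/N-\vol K_i/\vol\mathbb B$. At the minimizer, $\vol K_i=\vol\mathbb B/N\ge e^{-hD}\vol\mathbb B$.

Define $V(\vu)=\max_{\vg\in\mathbb B}(\vg\cdot\vu-\psi(\vg))$. It is convex and $1$-Lipschitz. Moreover $V(\vx_i)=\alpha_i$, and
\begin{equation}\label{eq:subgradient}
V(\vu)\ge V(\vx_i)+\vg\cdot(\vu-\vx_i)\qquad\text{for all }\vg\in K_i .
\end{equation}

Let $K_i'=\{\vg\in K_i:\vg\cdot\vx_i\le m_c|\vx_i|\}$. If $\vx_i=0$, nothing is removed. Otherwise put $\mathbf n=\vx_i/|\vx_i|$. A removed point satisfies $(\vg-m_c\mathbf n)\cdot\mathbf n>0$ and
\[
|\vg-m_c\mathbf n|^2\le1-m_c^2=e^{-2h}.
\]
So the removed part lies in half of a ball of radius $e^{-h}$, and $\vol K_i'\ge\frac12e^{-hD}\vol\mathbb B$.

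By \eqref{eq:subgradient}, the left side of \eqref{eq:increase} is at least $tH_i(\ve)$, where
\[
H_i(\ve)=\max_{\vg\in K_i'}\vg\cdot\ve-s\,m_c\sqrt D .
\]
Urysohn's inequality gives $\E H_i\ge2^{-1/D}e^{-h}\E|\ve|-s\,m_c\sqrt D=(\kappa-o(1))\sqrt D$. Since $H_i$ is $1$-Lipschitz, Gaussian concentration completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:below}]
Apply Lemma~\ref{lem:convex} to the centers of the cover. Assign to each $\vx\in\data$ the first center $\vx_i$ within distance $r$. For a training sample, let $G$ be the event that \eqref{eq:increase} holds for this center and $|\ve|\le2\sqrt D$.

On $G$ we have $|\vu-\vx|\le(2+s)t\sqrt D$ and $V(\vu)-V(\vx)\ge\frac12\kappa t\sqrt D-2r$. Off $G$ we still have $V(\vu)-V(\vx)\ge-|\vu-\vx|$. With $c_1=\kappa/(4+2s)<1$, both cases give
\[
V(\vu)-V(\vx)\ge c_1|\vu-\vx|-2r-Z,\qquad Z=2|\vu-\vx|\,\mathbf 1_{G^c}.
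\]
By Cauchy--Schwarz, $\E Z\le e^{-c_2D}$ for some $c_2>0$.

The flow satisfies $\vu_{\tau+\delta}=(1-\delta)\vu_\tau+\delta\,\E[\vx\mid\vu_\tau]+o(\delta)$. Convexity and Jensen's inequality therefore give, for almost every $\tau$,
\begin{equation}\label{eq:descent}
\frac{d}{d\tau}V(\vu_\tau)\le\E[V(\vx)\mid\vu_\tau]-V(\vu_\tau)
\le-c_1\dist(\vu_\tau,\data)+2r+\E[Z\mid\vu_\tau].
\end{equation}
Let $T_0=c_2D/(2\beta)$. By \eqref{eq:budget} and Markov's inequality, with probability at least $1-e^{-cD}$ we have $\int_0^{T_0}\E[Z\mid\vu_\tau]\,d\tau\le1$ and $|\vu_0|\le2\sqrt D$.

Work on this event and fix $T\le T_0$. If $\data$ is hit by time $T$, there is nothing to prove. Otherwise $V(\vu_0)-V(\vu_T)\le2(2+s)\sqrt D$, and integrating \eqref{eq:descent} yields
\[
c_1T\inf_{\tau\le T}\dist(\vu_\tau,\data)\le2rT+2(2+s)\sqrt D+1 .
\]
This proves (a). For (b), take $r=0$ and $T=T_0$. The trajectory comes within $C/\sqrt D$ of a data point, and Lemma~\ref{lem:basin} applies if $C'$ is large enough.
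\end{proof}

\section{Collapse Above Capacity}\label{app:above}

Assume the hypotheses of Theorem~\ref{thm:above}. ``With high probability'' (w.h.p.) means with probability tending to one, jointly over the dataset and the starting point. By Markov's inequality, the conditional probability of such an event given the dataset tends to one in probability.

Put $\rho_c=\rho(t_c)=\rho(t_1)$ and $\tau_1=\log(1/t_1)$. Since $0<t_c<t_*<t_1<1$, we have $\rho_c<\min(1,s)$. For $0<\delta<1-m_c$, define
\[
M(\vu)=\max_j\cos(\vu,\vx_j),\qquad S_\delta=\{M>m_c+\delta\},\qquad I=\{|\vu|<\rho_c\sqrt D\}.
\]

\subsection{Approach and Capture}

The cosine between a fixed vector and a uniform direction has density proportional to $(1-y^2)^{(D-3)/2}$. The substitution $1-y^2=(1-m^2)(1-z^2)$ gives the cap bound
\begin{equation}\label{eq:cap}
\Pr(\cos>m)\le(1-m^2)^{(D-1)/2},\qquad 0\le m\le1 .
\end{equation}
A union bound over pairs shows that w.h.p.\ the data have mutual distances at least $\Delta=c\sqrt D$.

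Let $\eta=D^{-1/4}$. Call a training sample with source $\vx_i$ \emph{typical} if
\[
\big||\ve|^2-D\big|\le\eta D,\qquad|\ve\cdot\vx_i|\le\eta D,\qquad
\cos(\vu,\vx_j)\le m_c+\eta\ \text{ for all }j\ne i .
\]
A training sample is typical w.h.p. For the last condition, use \eqref{eq:cap} and the independence of $\vu$ from each $\vx_j$ with $j\ne i$. The first two conditions imply, uniformly in $t\in[0,1]$,
\begin{equation}\label{eq:typical}
\frac{|\vu|}{\sqrt D}=\rho(t)+o(1),\quad
\cos(\vu,\vx_i)=m(t)+o(1),\quad
\frac{\vu\cdot(\vu-\vx_i)}{D}=t\rho(t)\rho'(t)+o(1).
\end{equation}
Let $\omega(\vu)$ be the posterior probability, given $\vu$ and the dataset, that the sample is not typical. By \eqref{eq:budget}, for each fixed $T$ and for $\vu_0\sim\gamma$ or $\vu_0\sim P$,
\begin{equation}\label{eq:omega}
\int_0^T\omega(\vu_\tau)\,d\tau\to0\quad\text{in probability.}
\end{equation}

\begin{lemma}[Capture]\label{lem:capture}
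For each fixed $\delta$, $P(S_\delta\setminus A)\to0$ in probability.
\end{lemma}

\begin{proof}
Start from a typical training sample $\vu_0=(1-t)\vx_i+t\ve$ in $S_\delta$. Only its source can have cosine above $m_c+\eta$, so $m(t)\ge m_c+\delta-o(1)$. By \eqref{eq:typical}, the path
\[
\tilde\vu_\tau=\vx_i+e^{-\tau}(\vu_0-\vx_i)=(1-te^{-\tau})\vx_i+te^{-\tau}\ve
\]
has norm at least $c\sqrt D$, and its cosine with $\vx_i$ is at least $m_c+\delta-o(1)$.

At any $\vu$ with $\cos(\vu,\vx_i)>m_c+\eta$, every typical explanation of $\vu$ has source $\vx_i$. Thus $|\E[\vx\mid\vu]-\vx_i|\le2s\sqrt D\,\omega(\vu)$. As long as the trajectory satisfies this cosine condition,
\[
|\vu_\tau-\tilde\vu_\tau|\le2s\sqrt D\int_0^\tau\omega(\vu_\sigma)\,d\sigma .
\]
By \eqref{eq:omega}, w.h.p.\ this is $o(\sqrt D)$ on any fixed interval $[0,T]$, so the condition persists up to $T$. For a large constant $T$ we get $|\vu_T-\vx_i|\le c_0\Delta$, and Lemma~\ref{lem:basin} applies.
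\end{proof}

\begin{lemma}[Approach]\label{lem:approach}
Fix $\delta$ and $0<\tau_0<\tau_1$. W.h.p.\ the trajectory from $\vu_0\sim\gamma$ avoids $I\cup S_\delta$ during $[0,\tau_0]$.
\end{lemma}

\begin{proof}
Write $R=|\vu|/\sqrt D$ and choose $R_-\in(\rho_c,\rho(e^{-\tau_0}))$. By \eqref{eq:typical}, the level of a typical sample with $R\ge R_-$ stays a fixed distance from $[t_c,t_1]$. We may decrease $\delta$, since this enlarges $S_\delta$. Then every such sample is of one of two kinds:
\[
t>t_1\ \text{ and }\ M<m_c+\delta/2,\qquad\text{or}\qquad t<t_c\ \text{ and }\ M>m_c+\delta .
\]
Hence $\omega=1$ on the set $\{R\ge R_-,\ m_c+\delta/2\le M\le m_c+\delta\}$.

W.h.p.\ the start has $R=1+o(1)$ and, by \eqref{eq:cap}, $M\le m_c+\eta$. Stop the trajectory at time $\tau_0$, or earlier if $R=R_-$ or $M=m_c+\delta$. Until then $M(\vu_\tau)$ is $C$-Lipschitz in $\tau$. Reaching $M=m_c+\delta$ would take time at least $\delta/(2C)$ in a set where $\omega=1$. W.h.p.\ \eqref{eq:omega} excludes this.

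Before the stop, every typical explanation of $\vu_\tau$ is of the first kind. Its level is $t_+(R)+o(1)$, where $t_+$ is the inverse of $\rho$ on $[t_*,\infty)$. By \eqref{eq:typical},
\[
\dot R=-t_+(R)\,\rho'(t_+(R))+o(1)+O(\omega(\vu_\tau)).
\]
The main term is Lipschitz on $[R_-,2+s]$, and the unperturbed solution from $R=1$ is $\rho(e^{-\tau})$. Gr\"onwall's inequality and \eqref{eq:omega} give $R=\rho(e^{-\tau})+o(1)>R_-$ w.h.p. So the stop occurs only at $\tau_0$.
\end{proof}

\subsection{The Interior Ball}

Fix $\rho_1\in(\rho(t_*),\rho_c)$ and let $I_1=\{|\vu|\le\rho_1\sqrt D\}$. Let $\bar p$ and $\bar f$ be the marginal density and the optimal field when the data law is uniform on the whole sphere. Both respect rotations, and $\bar p(\vu)$ is the expectation of $p(\vu)$ over the dataset.

\begin{lemma}[Comparison with the Whole Sphere]\label{lem:sphere}
Uniformly for $\vu\in I_1$ and $|\vx|=s\sqrt D$:
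\begin{enumerate}
\item[(i)] $|\nabla_\vu k|+\|\nabla_\vu^2k\|\le CD\,k$;
\item[(ii)] $\phi(\vu)\le e^{-cD}\bar p(\vu)$;
\item[(iii)] $\E\big[p(\vu)\,|f^*(\vu)-\bar f(\vu)|\big]\le e^{-cD}\bar p(\vu)$, where $\E$ is over the dataset.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R=|\vu|/\sqrt D$ and $m=\cos(\vu,\vx)$. For $\vu=0$, measure $m$ from any fixed axis. Then $k=(2\pi)^{-D/2}\int_0^1\beta t^{\beta-1}e^{DL}\,dt$, where
\[
L(R,m,t)=-\log t-\frac{R^2-2Rm(1-t)s+(1-t)^2s^2}{2t^2}.
\]
Since $R\le\rho_1<s$, we have $L\le-c/t^2$ for all small $t$, uniformly. So $\ell(R,m)=\max_{0<t\le1}L$ is continuous and bounded, and $\E[t^{-4}\mid\vu,\vx]\le C$. The first two $\vu$-derivatives of $q_t$ are bounded by $CDt^{-4}q_t$. This proves (i).

Put $\Psi=L+\frac12\log(1-m^2)$ and $\Lambda(R)=\max_{m,t}\Psi$. Laplace's principle gives, uniformly,
\begin{equation}\label{eq:laplace}
k=(2\pi)^{-D/2}e^{D\ell(R,m)+o(D)},\qquad\bar p=(2\pi)^{-D/2}e^{D\Lambda(R)+o(D)}.
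\end{equation}

\emph{Claim: for $0\le R\le\rho_1$, every maximizer of $\Psi$ has $t<1$ and $0\le m<m_c$.}

A maximizer with $t=1$ would have $m=0$. But there $\partial_t\Psi=R^2-1<0$, so decreasing $t$ increases $\Psi$. Thus every maximizer is interior. If $R=0$, it has $m=0$. For $R>0$, define vectors in $\R^2$ by
\[
y=\big(Rm,R\sqrt{1-m^2}\big),\qquad y_0=(s,0),\qquad z=y_0+(y-y_0)/t .
\]
Then $\Psi=W(z)-\log R$ with $W(z)=\log z_2-|z|^2/2$. The only critical point of $W$ is its maximum $(0,1)$. The equation $z=(0,1)$ means $R=\rho(t)$ and $m=m(t)$.

If $R\ge\rho(t_*)$, this equation has a solution, so its solutions are the maximizers. They have $t>t_c$ because $R<\rho_c$, and hence $0\le m<m_c$.

If $R<\rho(t_*)$, then $\nabla W(z)\ne0$. At a maximizer this gradient is orthogonal to the nonzero vectors $\partial_tz$ and $\partial_mz$, which must therefore be parallel. The first is parallel to $y-y_0$, and the second is orthogonal to $y$. So $y\cdot(y-y_0)=0$, which gives
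\[
m=R/s<\rho(t_*)/s=m(t_*)<m_c .
\]
This proves the claim.

We have $\phi=(2\pi)^{-D/2}e^{DL(R,0,1)}$, and $L(R,0,1)<\Lambda(R)$ by the claim. Compactness and \eqref{eq:laplace} give (ii).

At a maximizer, $\ell-\Lambda=-\frac12\log(1-m^2)<h$. By compactness there is $\delta_0>0$ such that, for all $R\le\rho_1$ and all $m$,
\[
\ell-\Lambda\ge h-2\delta_0\quad\Longrightarrow\quad\ell+\tfrac12\log(1-m^2)\le\Lambda-2\delta_0 .
\]
Let $k_0=Ne^{-\delta_0D}\bar p(\vu)$. Integrating over $m$ and using \eqref{eq:laplace}, we obtain for uniform $\vx$
\[
\E\big[k\,\mathbf 1_{\{k>k_0\}}\big]\le e^{-\delta_0D}\bar p .
\]

Finally, $p\,(f^*-\bar f)=\frac1N\sum_iY_i$, where the vectors $Y_i=k(\vu,\vx_i)(\vu-\vx_i-\bar f(\vu))$ are independent and centered. They satisfy $|Y_i|\le2s\sqrt D\,k(\vu,\vx_i)$. Split each $Y_i$ according to whether $k(\vu,\vx_i)\le k_0$, and center both parts. Bounding the first part in $L^2$ and the second in $L^1$ gives
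\[
\E\Big|\frac1N\sum_iY_i\Big|\le2s\sqrt D\Big(\sqrt{k_0\bar p/N}+2e^{-\delta_0D}\bar p\Big)\le e^{-cD}\bar p .\qedhere
\]
\end{proof}

\begin{lemma}[The Spurious Equilibrium]\label{lem:center}
Let $r_0=D^{-5}$. W.h.p.\ the ball $\{|\vu|\le r_0\}$ is forward invariant, and all its trajectories converge exponentially to one point $\vu^\dagger$ with $|\vu^\dagger|\le e^{-cD}$.
\end{lemma}

\begin{proof}
By symmetry, $k(0,\vx)$ is constant on the sphere and $\nabla_\vu\log k(0,\vx)=\lambda\vx$ for a scalar $\lambda$. Therefore
\[
f^*(0)=-\frac1N\sum_i\vx_i,\qquad\nabla f^*(0)=\mathrm{Id}-\lambda\widehat\Sigma ,
\]
where $\widehat\Sigma$ is the empirical covariance. Likewise $\bar f(0)=0$ and $\nabla\bar f(0)=(1-\lambda s^2)\mathrm{Id}$. Evaluate \eqref{eq:div} at the origin for the whole sphere. With Lemma~\ref{lem:sphere}(ii), this gives
\[
D(1-\lambda s^2)=\beta\big(1-\phi(0)/\bar p(0)\big)=\beta+o(1).
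\]
In particular $\lambda$ is bounded. By Chebyshev's inequality, w.h.p.\ both $|f^*(0)|$ and $\|\widehat\Sigma-s^2\mathrm{Id}\|$ are at most $N^{-1/3}$. Lemma~\ref{lem:sphere}(i) gives $\|\nabla^2f^*\|\le D^3$ on $I_1$. Hence
\[
\|\nabla f^*(\vu)-(\beta/D)\mathrm{Id}\|\le\beta/(2D)\qquad\text{for }|\vu|\le r_0 .
\]
On this ball, $\vu\cdot f^*(\vu)\ge\frac{\beta}{2D}|\vu|^2-N^{-1/3}|\vu|$, which is positive on the boundary. So the ball is invariant, and the flow contracts distances in it at rate at least $\beta/(2D)$. Its unique equilibrium satisfies $|\vu^\dagger|\le2DN^{-1/3}/\beta$.
\end{proof}

\begin{lemma}[Drift to the Center]\label{lem:drift}
Let $I'$ be the set of points whose trajectory stays in $I$ and converges to $\vu^\dagger$. Then $P(I')\to t_1^\beta-t_c^\beta$ in probability.
\end{lemma}

\begin{proof}
Let $F(r)=P(|\vu|\le r)$ and $\Gamma(r)=\gamma(|\vu|\le r)$. All data points have the same norm, so $F$ does not depend on the dataset and equals $\int_{|\vu|\le r}\bar p$. By \eqref{eq:typical}, $F(R\sqrt D)\to\Pr(\rho(t)\le R)$. This limit is continuous and strictly increasing on $[\rho(t_*),\rho_c]$, and it equals $t_1^\beta-t_c^\beta$ at $\rho_c$.

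It therefore suffices to fix $\rho(t_*)<\rho_2<\rho_1<\rho_c$ and to show that w.h.p.\ a start $\vu_0\sim P$ has $|\vu_0|>\rho_2\sqrt D$ or lies in $I'$. Choose $\delta_1\in(0,1)$ with $e^{\delta_1}F(\rho_2\sqrt D)<F(\rho_1\sqrt D)$ for all large $D$.

By \eqref{eq:div} and the divergence theorem, the radial component of $\bar f$ on $I_1$ is $\beta(F-\Gamma)/F'$. While $r_0\le|\vu_\tau|\le\rho_1\sqrt D$, it follows that
\begin{equation}\label{eq:radial}
\frac d{d\tau}\log F(|\vu_\tau|)\le-\beta+\chi(\vu_\tau),\qquad
\chi=\frac{\beta\Gamma}F+\frac{F'}F\,|f^*-\bar f| .
\end{equation}
Lemma~\ref{lem:sphere}(i) gives $|\nabla\log\bar p|\le CD$. For $r'\le r$ this implies $F'(r')\ge F'(r)(r'/r)^{D-1+CDr}$. Integrating over $r'$ gives $F'/F\le D/r+CD\le D^7$ on the annulus. Parts (ii) and (iii) of that lemma then yield
\begin{equation}\label{eq:chi}
\E[p(\vu)\chi(\vu)]\le e^{-cD}\bar p(\vu)\qquad\text{for }r_0\le|\vu|\le\rho_1\sqrt D .
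\end{equation}

Suppose $r_0<|\vu_0|\le\rho_2\sqrt D$. Let $\zeta$ be the first time at which the trajectory reaches the boundary of the annulus or $\int_0^\tau\chi(\vu_\sigma)\,d\sigma$ reaches $\delta_1$. For other starts put $\zeta=0$. Up to time $\zeta$, \eqref{eq:radial} gives
\[
F(|\vu_\tau|)\le e^{\delta_1-\beta\tau}F(|\vu_0|)\le e^{1-\beta\tau}.
\]
So the outer boundary is not reached. By \eqref{eq:laplace}, $F(r_0)\ge e^{-CD\log D}$, so $\zeta\le T$ for a deterministic $T=O(D\log D)$. Lemma~\ref{lem:restart}(i) and \eqref{eq:chi} now give
\[
\E\int_0^\zeta\chi(\vu_\tau)\,d\tau
\le e^{-cD}\int_0^Te^{\beta\tau}\int_{\{F(|\vu|)\le e^{1-\beta\tau}\}}\bar p(\vu)\,d\vu\,d\tau
\le Te^{1-cD}\to0 .
\]
Thus w.h.p.\ the integral does not reach $\delta_1$, and a start with $|\vu_0|\le\rho_2\sqrt D$ reaches $\{|\vu|\le r_0\}$ without leaving $I_1$. Lemma~\ref{lem:center} completes the proof.
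\end{proof}

\subsection{The Two Basin Probabilities}

\begin{proof}[Proof of Theorem~\ref{thm:above}]
Part (a) is Lemma~\ref{lem:center}. For (b), condition on the dataset, and let $o(1)$ denote quantities that tend to zero in probability. Take $\vu_0\sim\gamma$ and $\theta$ as in \eqref{eq:restart}. Then $\vu_\theta\sim P$ and $\Pr(\theta>\tau_1)=t_1^\beta$. Lemma~\ref{lem:approach}, with $\tau_0\uparrow\tau_1$, gives
\begin{equation}\label{eq:early}
\Pr(\theta\le\tau_1,\ \vu_\theta\in I\cup S_\delta)=o(1).
\end{equation}

Define $t_\delta$ by $m(t_\delta)=m_c+\delta$. By \eqref{eq:typical}, $P(S_\delta)\ge t_\delta^\beta-o(1)$. The events $\vu_0\in A$ and $\vu_\theta\in A$ coincide. So Lemma~\ref{lem:capture} and \eqref{eq:early} give
\[
t_1^\beta\,\gamma(A)=\Pr(\vu_\theta\in A,\ \theta>\tau_1)\ge t_\delta^\beta-o(1).
\]
Letting $\delta\downarrow0$, we obtain $\gamma(A)\ge(t_c/t_1)^\beta-o(1)$.

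Next fix $\delta$, and choose $d_0>0$ so small that $\dist(\vu,\data)\le2d_0\sqrt D$ implies $\vu\in S_\delta$. Suppose a trajectory outside $A$, with $|\vu_0|\le2\sqrt D$, comes within $d_0\sqrt D$ of $\data$ by time $T$. Its speed is $O(\sqrt D)$, so it spends time at least $c$ in $S_\delta\setminus A$ during $[0,T+1]$. By \eqref{eq:budget} and Lemma~\ref{lem:capture}, this has probability $o(1)$ for each fixed $T$. The law of $\theta$ does not depend on $D$, so the same holds for $T=\theta$.

If $\vu_\theta\in I'$, the trajectory is outside $A$, and after time $\theta$ its distance from $\data$ is at least $(s-\rho_c)\sqrt D$. Define $B$ with any constant $c\le\min(d_0,s-\rho_c)$. Lemma~\ref{lem:drift} and \eqref{eq:early} then give
\[
t_1^\beta\,\gamma(B)\ge\Pr(\vu_\theta\in I',\ \theta>\tau_1)-o(1)\ge t_1^\beta-t_c^\beta-o(1).
\]
The sets $A$ and $B$ are disjoint, and the lower bounds on $\gamma(A)$ and $\gamma(B)$ add up to $1-o(1)$. Both bounds are therefore asymptotic equalities.
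\end{proof}

\end{document}
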